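# Multistage Moment Robust Optimization with AR-GARCH Forecasts: A Decomposition Algorithm and its Accuracy Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a moment robust portfolio model with AR-GARCH forecasts, each return determines both the current loss and the moments of the next period. We study the $T$-stage, $n$-asset model in which one worst-case distribution plays both roles. We assume unrestricted support, a convex Lipschitz loss, convex feasible sets with projection and bounded-multiplier oracles, and data of bounded Euclidean scale. For fixed $T\ge2$, a decomposition algorithm solves the model to precision $\epsilon$ in time $n^{O(1)}\exp(O(\epsilon^{-2(T-2)}\log\frac1\epsilon))$. Under the Exponential Time Hypothesis, the exponent $2(T-2)$ is optimal for every $T\ge3$ when a sufficiently large constant number of ARCH terms is allowed. With one ARCH term it cannot fall below $2(T-3)$. For two stages the running time is polynomial in $1/\epsilon$, and it cannot be polynomial in $\log\frac1\epsilon$ unless P = NP. The lower bounds concern the optimal value, and use polyhedral feasible sets and singular covariance matrices.

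## 1 Introduction

Optimization against all distributions with given moments goes back to Scarf [18]. Bertsimas et al. [5] and Delage and Ye [6] identified broad classes of such problems that can be solved in polynomial time. Mehrotra and Zhang [13] placed a moment ambiguity set in each of two stages and gave a polynomial decomposition algorithm. Their second stage moments are drawn from finitely many scenarios with known probabilities. In their portfolio application the scenarios come from an AR-GARCH model with normal innovations. The returns are therefore ambiguous where they enter the loss, but normal where they generate the forecast. We ask what it costs to make them ambiguous in both places.

Ambiguity sets that depend on past realizations have been considered before. Xin and Goldberg [20] solved an inventory model with martingale demand. Nohadani and Sharma [14] gave reformulations for "connected" uncertainty with static or affine decisions. Their reformulation for ellipsoids with GARCH-type shape is conservative, and they set aside ellipsoids whose center and shape both move. Decomposition methods for fully adaptive decisions use cost-to-go functions that are convex [2, 12, 21] or convex-concave [9] in the state. The distributionally robust bounds of Zhang and Sun [21] are exponential in the state dimension. The dimension-free bounds in [12] and [2] are for known distributions and deterministic problems, respectively.

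We consider the following model. The return in stage $t$ is $r_t=\mu_t(h)+\xi_t\in\mathbb R^n$, where $h=(\xi_1,\dots,\xi_{t-1})$ lists the past innovations. Let $G_{T+1}:=0$ and

$$G_t(x,h):=\min_{w\in\mathcal W_t(x)}g_t(w,h),\tag{1.1}$$

$$g_t(w,h):=\sup_{\mathbb P\in\mathscr P(Q_t(h))}\mathbb E_{\mathbb P}\big[U(w^\top(\mu_t(h)+\xi))+G_{t+1}(w,(h,\xi))\big],\tag{1.2}$$

$$\mathscr P(Q):=\{\mathbb P:\ \mathbb E_{\mathbb P}[\xi]=0,\ \mathbb E_{\mathbb P}[\xi\xi^\top]\preceq Q\},\qquad Q_t(h):=C_t+F_t(h)F_t(h)^\top .\tag{1.3}$$

Here $x$ is the previous portfolio, $U$ is a convex loss, and $C_t\succeq0$. The vector $\mu_t(h)$ and the $n\times\nu$ matrix $F_t(h)$ are affine in $h$. The optimal value is $G_1(x_0)$. The model contains the AR-GARCH forecast in BEKK form [10],

$$r_t=\phi_0+\Phi r_{t-1}+\xi_t,\qquad Q_t=CC^\top+\sum_{l=1}^{p}A_l^\top\xi_{t-1}\xi_{t-1}^\top A_l+B^\top Q_{t-1}B.\tag{1.4}$$

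One may take $\nu=p(T-1)$, or $\nu=p$ if $B=0$. The forecast in [13] has $p=1$ ARCH term.

The function $G_t$ is in general neither convex nor concave in $h$, so it need not have $\epsilon$-supergradients. We replace a supergradient by a finite list of vectors whose length does not depend on $n$. For fixed $T$, and under the scale and oracle assumptions of Section 2, this gives the running time

$$n^{O(1)}\exp\big(O(\epsilon^{-2(T-2)}\log\tfrac1\epsilon)\big).\tag{1.5}$$

We then show, under the Exponential Time Hypothesis (ETH), that no algorithm approximating the optimal value has a smaller exponent when $T\ge3$ and $\nu=300$. For $\nu=1$ the best exponent lies between $2(T-3)$ and $2(T-2)$. For $T=2$ and $\nu=1$, the $\log\frac1\epsilon$ dependence obtained in [13] for known scenarios is impossible unless P = NP. We know of no earlier approximation scheme or lower bound for (1.1)-(1.3).

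Several ingredients are borrowed. Passing approximate subgradients between stages follows [12, 13], and online gradient methods were used for robust optimization in [4]. Enumerating about $\epsilon^{-2}$ guesses is known from learning halfspaces with a margin [3, 7]. For that problem, Diakonikolas et al. [7] also proved a lower bound with exponent 2. Our Lemma 7 is a variant of a device of Pardalos and Vavasis [16]. The new steps are the recursion of the lists through the moment problems, and a reduction in which each added stage checks $\epsilon^{-2}$ times as many bits.

Section 2 states the assumptions. Section 3 moves the forecast from the ambiguity set into the dynamics. Sections 4 and 5 develop the algorithm, and Section 6 proves the lower bounds.

## 2 Definitions and Assumptions

We fix $T\ge2$ and a scale $\Lambda\ge1$. Constants in $O(\cdot)$ depend only on these two numbers. Norms are Euclidean or spectral, and $Y\bullet\Sigma=\operatorname{tr}(Y\Sigma)$. As in [13], we count operations in exact arithmetic. Symmetric eigenvalue decompositions count as polynomial time operations.

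**Assumption 1** *The portfolios of stage $t$ lie in a convex set $\mathcal X_t$ inside the ball of radius $\Lambda$ about the origin, and $\mathcal X_0=\{x_0\}$. We have $\operatorname{tr}C_t+\nu\le\Lambda^2$. The constant and linear parts of $\mu_t$, and of each column of $F_t$, have norm at most $\Lambda$.*

**Assumption 2** *For $x\in\mathcal X_{t-1}$, the set $\mathcal W_t(x)\subseteq\mathcal X_t$ is nonempty, convex and compact. In polynomial time one can:*

1. *project a point onto $\mathcal W_t(x)$;*
2. *given $c$, find $u$ with $\|u\|\le\Lambda\|c\|$ such that*
$$\min_{w\in\mathcal W_t(x')}c^\top w\ge\min_{w\in\mathcal W_t(x)}c^\top w+u^\top(x'-x)\quad\text{for all }x'\in\mathcal X_{t-1}.$$

**Assumption 3** *The loss $U$ is convex and 1-Lipschitz. Values and subgradients of*
$$\psi(M,\sigma):=\sup\{\mathbb E\,U(M+\sigma Z):\ \mathbb EZ=0,\ \mathbb EZ^2\le1\}$$
*can be computed in polynomial time.*

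The model is unchanged if portfolios are multiplied, and returns divided, by $\sqrt n$. Thus $\Lambda$ can be taken independent of $n$ when positions are $O(1/n)$, the means, intercepts and variances of individual assets are bounded, and $\Phi,A_l,B$ have bounded norm.

Part 2 of Assumption 2 plays the role of the multiplier bound in [13, Assumption 12]. The bound holds for the turnover sets $\{w\in\mathcal X:\|w-x\|\le\tau\}$ used there, with $x\in\mathcal X$ and $\tau>0$. Indeed, let $w$ be optimal, and let $\lambda$ be the multiplier of $\frac12\|w-x\|^2\le\frac12\tau^2$. Then $u=\lambda(x-w)$ is a subgradient, and the optimality condition $(c-u)^\top(x-w)\ge0$ gives $\|u\|\le\|c\|$.

The function $\psi$ is convex, 1-Lipschitz in each argument, and nondecreasing in $\sigma\ge0$. Also $\psi(M,0)=U(M)$. For piecewise linear $U$ it is the value of a small conic program [5].

**Definition 1** *The model is solved to precision $\epsilon$ if we find $w\in\mathcal W_1(x_0)$ and $v$ with $v\le G_1(x_0)\le g_1(w)\le v+\epsilon$.*

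**Definition 2** *A pair $(v,u)$ is a cut of a function $G$ at $(x,h)$ if, for all $x'$ in its domain,*
$$G(x',h)\ge v+u^\top(x'-x).\tag{2.1}$$
*A cut together with a finite list $\mathcal D$ is an $\alpha$-certificate if, for all $h'$,*
$$G(x,h')\le v+\max_{d\in\mathcal D}d^\top(h'-h)+\alpha(1+\|h\|+\|h'\|).\tag{2.2}$$

## 3 Equivalent Formulation with Fixed Ambiguity Sets

We write $\xi\sim\mathscr P(Q)$ if the distribution of $\xi$ belongs to $\mathscr P(Q)$.

**Lemma 1** *If $\xi\sim\mathscr P(SS^\top)$, then $\xi=S\chi$ almost surely for some $\chi\sim\mathscr P(I)$. If $\mathbb E[zz^\top]\preceq\Sigma+E$ with $\Sigma,E\succeq0$, then some $z'\sim\mathscr P(\Sigma)$ satisfies $\mathbb E\|z-z'\|\le\|\mathbb Ez\|+\sqrt{\operatorname{tr}E}$.*

**Proof** The vector $\xi$ lies in the range of $S$ almost surely. Take $\chi=S^\dagger\xi$. Its second moment is bounded by the projection $S^\dagger S$. For the second claim, apply the first to $z-\mathbb Ez$ with $S=[\Sigma^{1/2},E^{1/2}]$. This gives $z-\mathbb Ez=\Sigma^{1/2}\chi_1+E^{1/2}\chi_2$, and we take $z'=\Sigma^{1/2}\chi_1$. ∎

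Fix a stage $t$. For $\hat h=(h,\xi)$ and $z=(e,\zeta)\in\mathbb R^n\times\mathbb R^\nu$, define

$$r(\hat h):=\mu_t(h)+\xi,\qquad R(w,\hat h):=U(w^\top r(\hat h))+G_{t+1}(w,\hat h),$$

$$H(h,z):=(h,\ e+F_t(h)\zeta),\qquad \Sigma:=\operatorname{diag}(C_t,I_\nu),\qquad\rho:=1+\|h\|.$$

By Assumption 1, $\operatorname{tr}\Sigma\le\Lambda^2$ and $\|H(h,z)\|=O(\rho(1+\|z\|))$. Moreover,

$$H(h,z')-H(h,z)=J(z'-z),\qquad H(h',z)-H(h,z)=\Big(K_0+\sum_{l=1}^\nu\zeta_lK_l\Big)(h'-h).\tag{3.1}$$

The matrix $J$ depends on $h$ and has norm $O(\rho)$. The matrices $K_l$ are constant and have norm at most $\Lambda$. The next statement is a moment robust form of the random coefficient representation of ARCH models [19].

**Proposition 1** *Let Assumptions 1-3 hold. Then*
$$g_t(w,h)=\sup_{z\sim\mathscr P(\Sigma)}\mathbb E\,R(w,H(h,z)),\tag{3.2}$$
*and $R(w,\cdot)$ and $G_t(x,\cdot)$ are $O(1)$-Lipschitz.*

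**Proof** Lemma 1 with $S=[C_t^{1/2},F_t(h)]$ shows that $\mathscr P(Q_t(h))$ consists of the distributions of $e+F_t(h)\zeta$ with $z\sim\mathscr P(\Sigma)$. The Lipschitz bounds follow by backward induction from (3.1), (3.2) and $\mathbb E|\zeta_l|\le1$. ∎

**Remark:** Requiring $\mathbb E[\xi\xi^\top]=Q$, as in the portfolio model of [13], gives the same value. To see this, mix $\mathbb P$ with weight $a$ on a centered distribution of second moment $(Q-(1-a)\mathbb E_{\mathbb P}[\xi\xi^\top])/a$. Expectations of Lipschitz functions converge as $a\to0$. Finitely supported distributions also suffice in (1.2), because $\xi$ may be replaced by its conditional expectation on a fine finite partition.

## 4 Calculation of Cuts and Supergradient Lists

We use the fixed step form of a known regret bound.

**Theorem 1** (Zinkevich [22]). *Let $\Omega$ be convex and compact with diameter at most $\Delta$. Suppose that after each point $\omega_i\in\Omega$ is chosen, an affine function $\ell_i$ with gradient norm at most $\Gamma$ is revealed. The projected gradient method chooses $\omega_1,\dots,\omega_I$ so that*
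$$\frac1I\sum_i\ell_i(\omega_i)\le\min_{\omega\in\Omega}\frac1I\sum_i\ell_i(\omega)+\frac{\Delta\Gamma}{\sqrt I}.$$

We need two standard consequences, each using a number of steps polynomial in $\Delta\Gamma/\delta$. Applied to the linearizations of a convex function, the theorem gives an affine minorant, and a lower bound on that minorant over $\Omega$ which is within $\delta$ of the minimum of the function. Applied to both arguments of a convex-concave function, it gives a saddle point with gap at most $\delta$.

Assumptions 1-3 are in force in this section and the next. Fix $t<T$, a history $h$, and $0<\delta\le1/2$. "Polynomial" now means polynomial in $n$, $\rho$ and $1/\delta$. Let $L$ be a constant multiple of $\rho$, large enough to bound the Lipschitz constants in $z$ of the losses below and the norms of the vectors $J^\top d$ below. The multipliers of the moment constraints will range over

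$$\mathcal Q:=\{(y,Y):\ \|y\|\le L,\ 0\preceq Y\preceq(L/\delta)I\},\qquad q(z):=y^\top z+z^\top Yz.$$

**Definition 3** *Given $w\in\mathcal X_t$ and $(y,Y)\in\mathcal Q$, the pricing problem asks for a number $m$, vectors $z^\circ$ and $u$ of polynomial norm, and a list $\mathcal D$ of vectors of norm $O(1)$. For all $w'\in\mathcal X_t$, $h'$ and $z$, these must satisfy*

$$R(w',H(h,z^\circ))-q(z^\circ)\ge m+u^\top(w'-w),\tag{4.1}$$

$$\begin{aligned}R(w,H(h',z))-q(z)\le m&+\max_{d\in\mathcal D}d^\top\big(H(h',z)-H(h,z)\big)\\&+O(\delta)(1+\|h\|+\|h'\|)(1+\|z\|^2).\end{aligned}\tag{4.2}$$

Taking $h'=h$ shows that pricing includes the approximate maximization of a nonconcave function. In stage $T-1$ the nonconcavity passes through only $\nu+2$ scalars.

**Lemma 2** *For $t=T-1$, the pricing problem can be solved in polynomial time with $|\mathcal D|\le\delta^{-O(1)}$.*

**Proof** For a last stage portfolio $a$, let

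$$b(a,\hat h):=\big(w^\top r(\hat h),\ a^\top\mu_T(\hat h),\ F_T(\hat h)^\top a\big),\qquad \Psi(b,a):=U(b_1)+\psi\Big(b_2,\sqrt{\|b_3\|^2+a^\top C_Ta}\Big).$$

The map $b(\cdot,\cdot)$ is affine in each argument. The function $\Psi$ is jointly convex, and 2-Lipschitz in $b$. For a convex compact set $\mathcal A\subseteq\mathcal W_T(w)$, put
$$R^{\mathcal A}(\hat h):=\min_{a\in\mathcal A}\Psi(b(a,\hat h),a).$$
As $\xi$ ranges over $\mathscr P(Q)$, the variable $a^\top\xi$ ranges over all centered distributions with variance at most $a^\top Qa$. Indeed, one may take $\xi$ parallel to $Qa$ (compare [17]). Hence $R(w,\cdot)=R^{\mathcal W_T(w)}$.

Let $\mathcal Z$ be the ball of radius $2/\delta$. Let $\mathcal B$ be a ball of radius $O(\rho/\delta)$ containing $b(a,H(h,z))$ for all $a\in\mathcal X_T$ and $z\in\mathcal Z$. Define

$$\mathcal L_\lambda(a,b,z):=\Psi(b,a)+\lambda^\top\big(b(a,H(h,z))-b\big)-q(z).$$

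This function is convex in $(a,b)$, concave in $z$, and affine in $\lambda\in\mathbb R^{\nu+2}$. The minimax theorem and the Lipschitz property give, for $z\in\mathcal Z$,

$$R^{\mathcal A}(H(h,z))-q(z)=\max_{\|\lambda\|\le2}\ \min_{a\in\mathcal A,\,b\in\mathcal B}\mathcal L_\lambda(a,b,z).\tag{4.3}$$

Take a $\delta^2$-net of $\{\|\lambda\|\le2\}$ with $\delta^{-O(1)}$ points. For each point $\lambda$, compute a saddle point $((a_\lambda,b_\lambda),z_\lambda)$ of $\mathcal L_\lambda$ on $(\mathcal W_T(w)\times\mathcal B)\times\mathcal Z$ with gap at most $\delta$.

Next compute a cut $(v_\lambda,u_\lambda)$ of $R$ at $(w,H(h,z_\lambda))$ whose value is within $\delta$ of $R$ there. To do so, apply Theorem 1 to the convex function $g_T(\cdot,H(h,z_\lambda))$, apply Assumption 2 to the gradient of the resulting minorant, and add a linearization of the term $U$. Set
$$m:=\max_\lambda\{v_\lambda-q(z_\lambda)\}.$$
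A maximizing $\lambda$ supplies $z^\circ$ and $u$ for (4.1).

By the saddle point property and (4.3) with $\mathcal A=\mathcal W_T(w)$, we have $\mathcal L_\lambda(a_\lambda,b_\lambda,z)\le m+2\delta$ on $\mathcal Z$. Now let $\mathcal A$ be the convex hull of the points $a_\lambda$. Rounding $\lambda$ to the net changes $\mathcal L_\lambda$ by $O(\delta\rho)$. So (4.3) gives
$$R^{\mathcal A}(H(h,z))-q(z)\le m+O(\delta\rho)\quad\text{for }z\in\mathcal Z.$$
Outside $\mathcal Z$, the left side exceeds its value at $z=0$ by at most $2L\|z\|\le\delta L\|z\|^2$. Finally, for any $\hat h$ and $\hat h'$,

$$R(w,\hat h')\le R^{\mathcal A}(\hat h)+2\max_\lambda\|b(a_\lambda,\hat h')-b(a_\lambda,\hat h)\|.$$

Thus (4.2) holds if $\mathcal D$ lists the gradients of the coordinates of the maps $b(a_\lambda,\cdot)$, multiplied by $\pm2(\nu+2)$. ∎

In earlier stages we run a proximal ascent method that branches over every vector in a list.

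**Lemma 3** *Suppose that $O(\delta)$-certificates of $G_{t+1}$ can be computed at any point, with $u$ of polynomial norm and lists of at most $N$ vectors of norm $O(1)$. Let $\kappa=\lceil\delta^{-2}\rceil$. Then the pricing problem can be solved with $|\mathcal D|\le(2N)^{\kappa+1}$. It needs at most $(2N)^{\kappa+1}$ such certificates, all at histories of norm $O(\rho/\delta)$.*

**Proof** A certificate of $G_{t+1}$ at $(w,\hat h)$ yields one of $R$. We add a linearization of the term $U$ to the cut, and replace each $d$ by the two vectors $d\pm\nabla_{\hat h}(w^\top r(\hat h))$. This is valid because $U$ is convex and 1-Lipschitz.

Let $s=\delta/L$. Build a tree of depth $\kappa$ with root $z=0$. At each inner node $z$, compute a certificate $(v_z,u_z,\mathcal D_z)$ of $R$ at $(w,H(h,z))$. For each $d\in\mathcal D_z$ create the child

$$z^+:=\arg\max_{z'}\Big\{d^\top Jz'-q(z')-\frac{\|z'-z\|^2}{2s}\Big\}=(I+2sY)^{-1}\big(z+s(J^\top d-y)\big).\tag{4.4}$$

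Since $\|z^+\|\le\|z\|+2\delta$, all nodes have norm at most $4/\delta$. Let $\mathcal D$ be the union of the lists $\mathcal D_z$, and set

$$m:=\max_{\text{edges }(z,z^+)}\big\{v_z-L\|z^+-z\|-q(z^+)\big\}.$$

For a maximizing edge, $z^\circ=z^+$ and $u=u_z$ satisfy (4.1), by (2.1) and the Lipschitz property.

To prove (4.2), fix a point $z^*$. For an edge generated by $d$, write $\varrho=\|z^+-z\|$ and $\Theta=\|z^*-z\|^2-\|z^*-z^+\|^2$. Strong concavity in (4.4) gives

$$d^\top J(z^*-z)\le d^\top J(z^+-z)+q(z^*)-q(z^+)+\frac{\Theta-\varrho^2}{2s}.$$

We also have $v_z-q(z^+)\le m+L\varrho$ and $d^\top J(z^+-z)\le L\varrho$. Since $2L\varrho-\varrho^2/(2s)\le2\delta L$, it follows that

$$v_z+d^\top J(z^*-z)\le m+q(z^*)+\frac{\Theta}{2s}+2\delta L.\tag{4.5}$$

Walk down from the root, always choosing the $d\in\mathcal D_z$ that maximizes $d^\top J(z^*-z)$. The $\kappa$ values of $\Theta$ on this path sum to at most $\|z^*\|^2$. Stop at the first edge with $\Theta\le\|z^*\|^2/\kappa$, and let $z$ be its parent node. All earlier edges moved closer to $z^*$, so $\|z\|\le2\|z^*\|$. By (4.5),

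$$v_z+\max_{d\in\mathcal D_z}d^\top J(z^*-z)\le m+q(z^*)+2\delta L(1+\|z^*\|^2).$$

Now apply (2.2) for the certificate at this node to the history $H(h',z^*)$, and write

$$H(h',z^*)-H(h,z)=J(z^*-z)+\big(H(h',z^*)-H(h,z^*)\big).$$

Because $\|z\|\le2\|z^*\|$, the error in (2.2) is $O(\delta)(1+\|h\|+\|h'\|)(1+\|z^*\|)$. This proves (4.2) at $z^*$. ∎

## 5 A Decomposition Algorithm for the Multistage Model

The next lemma turns pricing into a certificate for $G_t$. Its number of iterations depends on $n$, but it keeps the list from only one iteration.

**Lemma 4** *Let $t<T$ and $x\in\mathcal X_{t-1}$. Suppose pricing returns lists of at most $N$ vectors. Then polynomially many pricing problems give an $O(\delta)$-certificate of $G_t$ at $(x,h)$, with $u$ of polynomial norm and at most $2(\nu+1)N$ vectors of norm $O(1)$. They also give $w\in\mathcal W_t(x)$ such that (2.2) holds with $g_t(w,h')$ on the left.*

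**Proof** Apply Theorem 1 on $\Omega=\mathcal W_t(x)\times\mathcal Q$. At $\omega_i=(w_i,y_i,Y_i)$, with quadratic $q_i$, solve the pricing problem to obtain $(m_i,z_i,u_i,\mathcal D_i)$. Reveal the affine function

$$\ell_i(w,y,Y):=m_i+q_i(z_i)+u_i^\top(w-w_i)+Y\bullet\Sigma-y^\top z_i-z_i^\top Yz_i.$$

The gradients and the diameter of $\Omega$ are polynomially bounded. Let $\bar\ell$ be the average of the $\ell_i$, and let $j$ minimize $\ell_i(\omega_i)$. After polynomially many steps,

$$v^\circ:=\ell_j(\omega_j)=m_j+Y_j\bullet\Sigma\le\min_\Omega\bar\ell+\delta.\tag{5.1}$$

*Step 1. Construction of the cut.* Let $\tilde z$ equal $z_i$ for a uniformly random index $i$. Let $E$ be the positive semidefinite part of $\mathbb E[\tilde z\tilde z^\top]-\Sigma$. The function $\tilde\ell(w):=\min_{(y,Y)\in\mathcal Q}\bar\ell(w,y,Y)$ is affine, and its gradient $\bar u$ is the average of the $u_i$. By (4.1), for every $w\in\mathcal X_t$,

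$$\tilde\ell(w)\le\mathbb E\,R(w,H(h,\tilde z))-L\|\mathbb E\tilde z\|-(L/\delta)\operatorname{tr}E.$$

By Lemma 1 and (3.2),

$$g_t(w,h)\ge\mathbb E\,R(w,H(h,\tilde z))-L\|\mathbb E\tilde z\|-L\sqrt{\operatorname{tr}E}\ \ge\ \tilde\ell(w)-\delta L.$$

Apply Assumption 2 with $c=\bar u$ to obtain $u$. By (5.1), the pair $(v,u)$ with $v:=v^\circ-\delta-\delta L$ satisfies (2.1).

*Step 2. Construction of the list.* Take expectations in (4.2) for iteration $j$, with $z\sim\mathscr P(\Sigma)$. We have $\mathbb Eq_j(z)\le Y_j\bullet\Sigma$, $\mathbb E\|z\|^2\le\Lambda^2$ and $\mathbb E|\zeta_l|\le1$. Using (3.1) and (3.2), we obtain

$$g_t(w_j,h')\le v^\circ+(\nu+1)\max_{d\in\mathcal D_j,\ 0\le l\le\nu}|d^\top K_l(h'-h)|+O(\delta)(1+\|h\|+\|h'\|).$$

So we take $w=w_j$ and the list of all vectors $\pm(\nu+1)K_l^\top d$. ∎

**Theorem 2** *Fix $T\ge2$ and $\Lambda$, and let Assumptions 1-3 hold. For $0<\epsilon\le1/2$, a deterministic algorithm solves (1.1)-(1.3) to precision $\epsilon$ in time (1.5). In particular, the two-stage model is solved in time polynomial in $n$ and $1/\epsilon$.*

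**Proof** Lemmas 2 and 4 give certificates of $G_{T-1}$. Lemmas 3 and 4 then give certificates of $G_{T-2},\dots,G_1$ recursively, all with the same $\delta$. Errors and norms of list vectors grow by a constant factor in each stage. The bounds $N_t$ on the list sizes satisfy

$$\log N_{T-1}=O(\log\tfrac1\delta),\qquad\log N_t=O(\delta^{-2}\log N_{t+1}).$$

Hence $\log N_1=O(\delta^{-2(T-2)}\log\frac1\delta)$.

Every history visited has norm $\delta^{-O(1)}$. A call in stage $t$ therefore uses $(nN_t/\delta)^{O(1)}$ operations and calls to stage $t+1$. Multiplying over the stages gives the total $(nN_1/\delta)^{O(1)}$.

In stage 1 the history is empty, and Lemma 4 returns $v\le G_1(x_0)\le g_1(w)\le v+O(\delta)$. We choose $\delta$ to be a small constant multiple of $\epsilon$. ∎

## 6 Lower Bounds for a Portfolio Model with a Two-Piece Utility

In this section $U(z)=\max\{z/2,z\}$. After a change of sign of the returns, this is the loss for the increasing concave utility $\min\{z/2,z\}$. Since $U(z)=(3z+|z|)/4$, Scarf's bound [18] gives

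$$\psi(M,\sigma)=\tfrac14\big(3M+\sqrt{M^2+\sigma^2}\big),\qquad \tfrac12\le\partial_M\psi\le1,\qquad0\le\partial_\sigma\psi\le\tfrac14.\tag{6.1}$$

By the sparsification lemma [11], ETH implies that 3SAT with $s$ clauses cannot be decided in time $2^{o(s)}$. We use the quasilinear PCP theorem, combined with the standard reduction to bounded occurrence.

**Theorem 3** (Dinur [8]; Papadimitriou and Yannakakis [15]). *There are constants $\eta>0$ and $d_0$, and a polynomial time reduction, with the following properties. A 3SAT formula with $s$ clauses is mapped to one with $N\le s(\log s)^{O(1)}$ variables, each occurring in at most $d_0$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least $\eta N$ clauses of the image.*

Fix such a formula, the constants $T$ and $\nu\ge1$, and an integer $2\le b\le3N$. The first innovation will encode an assignment. It need not have entries $\pm1$, so this must be checked. Each later innovation selects one of at most $b$ blocks of the vector being checked and encodes that block again. The last portfolio penalizes inconsistencies and checks the short vector that remains.

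### 6.1 The Signals

For $y\in\mathbb R^m$ and $\pi\in\{\pm1\}^m$, let

$$\operatorname{def}(y):=\frac1m\sum_j(1-|y_j|)^+,\qquad\operatorname{dist}(\pi,y):=\sum_j(1-\pi_jy_j).$$

The second function is affine in $y$. On sign vectors it is $0$ if $y=\pi$, and at least $2$ otherwise. We take $\operatorname{sign}(0)=1$.

A *sharing* of a sign is a uniformly random triple of signs with that product. As is well known, the triple has mean zero and identity covariance, whichever sign is shared.

**Stage 1.** The signal is $y_1\sim\mathscr P(I)$, in dimension $m_1=3N$. Each variable has three coordinates, and its truth value is the product of their signs. For a clause $c$, let $y_{1,c}$ be the coordinates of its variables. Let $\mathcal V_c$ be the set of sign patterns on these coordinates that violate $c$. Put

$$D_1:=\frac1{m_1}\sum_c\max_{\pi\in\mathcal V_c}\big(2-\operatorname{dist}(\pi,y_{1,c})\big)^+.$$

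**Stages $2\le t\le T-1$.** Suppose $y_{t-1}\in\mathbb R^{m_{t-1}}$ has been defined. Let

$$b_t=\min\{b,m_{t-1}\},\qquad\ell_t=\lceil m_{t-1}/b_t\rceil,\qquad k_t=\lceil8\ln(2b_t)\rceil.$$

Cover the coordinates of $y_{t-1}$ cyclically by $b_t$ consecutive blocks $y^{(1)},\dots,y^{(b_t)}$ of length $\ell_t$. Note that $m_{t-1}\le b_t\ell_t\le2m_{t-1}$.

Choose $c_1,\dots,c_{b_t}\in\{\pm1\}^{k_t}$ with $|c_i^\top c_j|\le k_t/2$ for $i\ne j$. A greedy search finds them in time polynomial in $b$. Indeed, by Hoeffding's inequality each choice excludes at most a fraction $2e^{-k_t/8}\le1/b_t$ of the cube.

The signal has three parts, with a block diagonal conditional covariance bound:

- an address $a_t\in\mathbb R^{k_t}$, with mean $0$ and bound $b_t^{-1}\sum_ic_ic_i^\top$;
- triples $s_t=(s_{t,1},\dots,s_{t,\ell_t})\in\mathbb R^{3\ell_t}$, with mean $0$ and bound $I$;
- flags $p_t\in\mathbb R^{b_t}$, with mean $\mathbf 1/b_t$ and bound $I/b_t-\mathbf 1\mathbf 1^\top/b_t^2$.

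Each flag therefore has conditional second moment at most $1/b_t$.

For $g\in\{\pm1\}^{k_t}$, let $i(g)$ maximize $|g^\top c_i|$, and put $\varphi_g=1-g^\top a_t/k_t$. Define

$$\begin{aligned}D_t:=\max_g\Big\{&\big(1-4\varphi_g-p_{t,i(g)}\big)^+\\&+\frac1{\ell_t}\sum_{j=1}^{\ell_t}\max_{\pi\in\{\pm1\}^3}\big(1-8\varphi_g-\operatorname{dist}(\pi,s_{t,j})-\pi_1\pi_2\pi_3\,y^{(i(g))}_j\big)^+\Big\}.\end{aligned}\tag{6.2}$$

Finally, form $y_t$ by concatenating $a_t$ and $s_t$, repeating the shorter vector as often as it fits into the length of the longer. Each part fills at least a third of $y_t$, so

$$m_t\le2\max\{k_t,3\ell_t\},\qquad\operatorname{def}(a_t)+\operatorname{def}(s_t)\le3\operatorname{def}(y_t).\tag{6.3}$$

We call a signal process *admissible* if it satisfies these conditional moment constraints.

**Lemma 5** *If the formula is satisfiable, some admissible process has $D_1=\dots=D_{T-1}=0$ and $y_{T-1}\in\{\pm1\}^{m_{T-1}}$ almost surely.*

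**Proof** Let $y_1$ consist of independent sharings of a satisfying assignment. Then $D_1=0$.

In stage $t$, choose $i$ uniformly. Let $p_t$ be the $i$th unit vector, and let $a_t=\pm c_i$ with a fair independent sign. Let $s_t$ consist of independent sharings of the entries of $y^{(i)}$. Given $i$ and the past, $a_t$ and $s_t$ are independent and centered. The three parts are thus uncorrelated, and they have the prescribed moments.

Consider $g$ in (6.2), and note that $\varphi_g\ge0$. If $i(g)=i$, the first term vanishes because $p_{t,i}=1$. In the second term, either $\pi=s_{t,j}$ and the product $\pi_1\pi_2\pi_3y_j^{(i)}$ equals $1$, or $\operatorname{dist}(\pi,s_{t,j})\ge2$. So this term vanishes too.

If $i(g)\ne i$, choose $c=\pm c_{i(g)}$ with $g^\top c\ge g^\top a_t$. Then
$$2g^\top a_t\le g^\top(a_t+c)\le\|a_t+c\|_1=k_t+a_t^\top c\le3k_t/2.$$
Hence $\varphi_g\ge1/4$, and both terms vanish. ∎

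**Lemma 6** *There is a constant $c_0>0$, depending only on $T$, with the following property. If every assignment violates at least $\eta N$ clauses, then every admissible process satisfies*
$$\mathbb E\Big[\operatorname{def}(y_{T-1})+\sum_{t<T}D_t\Big]\ge c_0.$$

**Proof** The assignment encoded by $\operatorname{sign}(y_1)$ violates at least $\eta N$ clauses. For each of them take $\pi=\operatorname{sign}(y_{1,c})$ in $D_1$. Summing gives

$$D_1+d_0\operatorname{def}(y_1)\ge2\eta/3.\tag{6.4}$$

For $t\ge2$, take $g=\operatorname{sign}(a_t)$ and $\pi=\operatorname{sign}(s_{t,j})$ in (6.2), and write $\iota=i(g)$. Since $\varphi_g\le\operatorname{def}(a_t)$, we get

$$(1-p_{t,\iota})^+\le D_t+4\operatorname{def}(a_t),\qquad\operatorname{def}(y^{(\iota)})\le D_t+8\operatorname{def}(a_t)+3\operatorname{def}(s_t).$$

Using $p^2\ge1-2(1-p)^+$ and (6.3), we obtain

$$\sum_i\big(1-\operatorname{def}(y^{(i)})\big)p_{t,i}^2\ \ge\ 1-\operatorname{def}(y^{(\iota)})-2(1-p_{t,\iota})^+\ \ge\ 1-3D_t-48\operatorname{def}(y_t).$$

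The blocks are determined by the past. So the conditional expectation of the left side is at most
$$1-\frac1{b_t}\sum_i\operatorname{def}(y^{(i)})\le1-\tfrac12\operatorname{def}(y_{t-1}).$$
Therefore
$$\mathbb E\operatorname{def}(y_{t-1})\le6\,\mathbb ED_t+96\,\mathbb E\operatorname{def}(y_t).$$
Substituting these inequalities into (6.4) proves the claim. ∎

### 6.2 The Last Stage

For a vector $y$, define the linear function $\alpha$ and the convex function $\beta$ by

$$\alpha(y):=\sum_i9^{-i}y_i,\qquad\beta(y):=\sum_i9^{-2i}+2\sum_{i<j}9^{-i-j}(|y_i+y_j|-1).$$

**Lemma 7** *On $[-1,1]^k$ we have $\beta(y)-\alpha(y)^2\ge\frac12\sum_i9^{-2i}(1-|y_i|)$. Both sides vanish on sign vectors.*

**Proof** The left side equals
$$\sum_i9^{-2i}(1-y_i^2)-2\sum_{i<j}9^{-i-j}\min\{(1-y_i)(1-y_j),\ (1+y_i)(1+y_j)\}.$$
Each minimum lies between $0$ and $2(1-|y_i|)$. Now use $1-y_i^2\ge1-|y_i|$ and $4\sum_{j>i}9^{i-j}\le\frac12$. ∎

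Write $y=y_{T-1}$, $m=m_{T-1}$ and $k=\lceil m/\nu\rceil$. Split $y$ into $\nu$ groups of at most $k$ coordinates. Let $\alpha_l,\beta_l$ be the above functions of group $l$, and let $D_T:=\max_j(|y_j|-1)^+$.

Let $\gamma$ be the largest power of two not exceeding $\min\{81^{-k},b^{-1/4}\}$. Choose a power of two $\theta$ with $c_1\gamma/4\le\theta^2\le c_1\gamma$, where the constant $c_1\le1$ is fixed below. Define

$$P:=\frac{\theta^2}6\sum_l\beta_l+\theta\nu D_T+\gamma^2\sum_{t<T}D_t,\qquad\sigma^2:=1+\theta^2\sum_l\alpha_l^2.$$

**Lemma 8** *In polynomial time one can construct a rational instance of (1.1)-(1.3), with polyhedral feasible sets, whose optimal value is the supremum of $\mathbb E\,\psi(-P,\sigma)$ over admissible processes. It satisfies Assumptions 1-3 with $\Lambda$ depending only on $T$ and $\nu$.*

**Proof** The innovations before stage $T$ are the centered signals, with each of $y_1$, $a_t$ and $s_t$ divided by the square root of its dimension, rounded up. We pad with zeros to a common dimension. The covariance bounds have trace at most 3. For $t<T$, set $\mu_t=0$, $F_t=0$ and $\mathcal W_t=\{0\}$.

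The function $P$ is built from polynomially many affine functions of the history $h$ by nonnegative combinations and maxima. Hence
$$P(h)=\max\{w^\top h+w_0:\ (w,w_0)\in\mathcal W\},$$
where the polytope $\mathcal W$ is built by the corresponding Minkowski sums and convex hulls. With auxiliary variables it has a linear description of polynomial size [1]. Projection onto it is a convex quadratic program.

Each vertex of $\mathcal W$ arises by choosing one term in each maximum. We bound the resulting affine functions of $h$. Their constant terms are $O(1)$, and $\|y_t\|/\sqrt{m_t}=O(\|h\|)$.

- Those from $D_1$ have gradient $O(1)$, since each variable occurs at most $d_0$ times.
- Those from $D_t$, $2\le t<T$, have gradient $O(\sqrt b)$. Indeed, a signed average over a block is at most $\|y_{t-1}\|/\sqrt{\ell_t}\le\sqrt b\,\|y_{t-1}\|/\sqrt{m_{t-1}}$, and the remaining terms have gradient $O(1)$.
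- Those from $\beta_l$ and $D_T$, and the functions $\alpha_l$, have gradient $O(\sqrt m)$.

Since $\gamma^2\sqrt b\le1$ and $\theta\sqrt m\le9^{-k}\sqrt{\nu k}$, the set $\mathcal W$ and the maps $\theta\alpha_l$ are bounded by a constant.

In stage $T$ there are riskless assets with returns $-h$ and $-1$. There is also one risky asset with mean $0$ and variance bound $\sigma^2$. Thus column $l$ of $F_T$ is $\theta\alpha_l$ times the unit vector of that asset. Let $\mathcal W_T=\mathcal W\times\{1\}$. No feasible set depends on $x$, so $u=0$ serves in Assumption 2. Since $\psi$ increases in $M$, we have $G_T=\psi(-P,\sigma)$. The earlier losses are $U(0)=0$. ∎

**Proposition 2** *For a suitable constant $c_1$, there are computable rationals $v_0$ and $\epsilon_0=\Omega(\gamma^2)$ with the following property. The optimal value is at least $v_0$ if the formula is satisfiable. It is at most $v_0-\epsilon_0$ if every assignment violates at least $\eta N$ clauses.*

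**Proof** On $[-1,1]^m$, Taylor expansion of (6.1) gives

$$\Big|\psi\Big(-\frac{\theta^2}6\sum_l\beta_l,\ \sigma\Big)-\frac14+\frac{\theta^2}8\sum_l(\beta_l-\alpha_l^2)\Big|\le c_2\theta^4,\tag{6.5}$$

where $c_2$ depends only on $\nu$. In the satisfiable case, Lemmas 5 and 7 show that the value is at least $v_0:=\frac14-c_2c_1^2\gamma^2$.

For general $y$, let $\hat y$ be its projection onto the cube, so that $\|y-\hat y\|_\infty=D_T$. Replacing $y$ by $\hat y$ changes each $\alpha_l$ and $\beta_l$ by at most $D_T/8$. By (6.1), it changes the $\psi$ term in (6.5) by at most $\theta\nu D_T/2$. The term $\theta\nu D_T$ in $P$ lowers $\psi$ by at least this amount. Hence (6.5) and Lemma 7 give

$$\begin{aligned}\psi(-P,\sigma)&\le\frac14+c_2\theta^4-\frac{\theta^2\gamma}{16}\operatorname{def}(y)-\frac{\gamma^2}2\sum_{t<T}D_t\\&\le\frac14+c_2c_1^2\gamma^2-\frac{c_1\gamma^2}{64}\Big(\operatorname{def}(y)+\sum_{t<T}D_t\Big).\end{aligned}$$

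Take expectations and apply Lemma 6. With $c_1\le c_0/(256c_2)$, we may take $\epsilon_0=c_0c_1\gamma^2/128$. ∎

### 6.3 The Accuracy Exponent

**Theorem 4** *Let $U(z)=\max\{z/2,z\}$. Fix $T$ and $\nu$, and let $\Lambda$ be a sufficiently large constant. Consider approximating the optimal value within $\epsilon$, for rational polyhedral instances of size $S$ that satisfy Assumptions 1-3. Singular covariance matrices are allowed.*

1. *For $T=2$ and $\nu=1$, time polynomial in $S$ and $\log\frac1\epsilon$ is impossible unless P = NP.*
2. *For $T=3$ and $\nu=1$, time polynomial in $S$ and $1/\epsilon$ is impossible unless P = NP.*
3. *For $T\ge3$ and $\nu=300$, ETH excludes time $S^{O(1)}\exp(O(\epsilon^{-a}))$ for every $a<2(T-2)$.*
4. *For $T\ge4$ and $\nu=1$, ETH excludes that time for every $a<2(T-3)$.*

**Proof** By Proposition 2, precision $\epsilon=\epsilon_0/3=\Omega(\min\{81^{-2k},b^{-1/2}\})$ decides the formula. It remains to choose $b$.

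(1) Take $b=2$. Here $k=3N$, so $\log\frac1\epsilon=O(N)$.

(2) Take $b=3N$. Then $\ell_2=1$ and $k=m_2=O(\log N)$, so $1/\epsilon=N^{O(1)}$.

(3) Take $b=\lceil N^{1/(T-2)}\rceil$. By (6.3), $m_t=O(b^{T-1-t})$ for $t\le T-2$. Thus $\ell_{T-1}=O(1)$ and $m_{T-1}\le16\ln b+O(1)$. Since $(16\ln81)/300<1/4$, we have $81^k=O(b^{1/4})$. Hence $\epsilon=\Omega(N^{-1/(2T-4)})$. The stated running time would be $\exp(O(N^{a/(2T-4)}))$ up to a polynomial factor. By Theorem 3 this is $2^{o(s)}$.

(4) Take $b=\lceil N^{1/(T-3)}\rceil$. Now $m_{T-2}=O(\log b)$. For large $b$ this gives $\ell_{T-1}=1$ and $m_{T-1}=O(\log\log b)$. So $81^k=(\log b)^{O(1)}$ and $\epsilon=\Omega(N^{-1/(2T-6)})$. We conclude as in (3). ∎

**Remark:** These instances can be written in the time-homogeneous form (1.4), with $B=0$ and $p=\nu$. Give the signal of each stage its own block of coordinates, and make $CC^\top$ block diagonal. Let $\Phi$ carry lagged copies of the signals in additional riskless coordinates. Each $\alpha_l$ is linear in the last innovation, so it is one ARCH term. Innovations that occur in a block at any other stage do not affect the loss.

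## 7 Conclusion

We have studied the moment robust portfolio model of [13] when the ambiguous return also drives the forecast. Under Assumptions 1-3, two stages can be solved in time polynomial in $1/\epsilon$. Each further stage adds 2 to the exponent of $1/\epsilon$ in the logarithm of the running time. Under ETH this is optimal once a sufficiently large constant number of ARCH terms is allowed. For one ARCH term a gap of 2 in the exponent remains. The algorithm is a complexity result for fixed $T$ and fixed scale, and we have not tested it numerically or extended it to bounded supports.
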